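# Entanglement Assistance Adds at Most One Nat to the Capacity of a Deterministic Channel with Causal CSIT, and the Constant Is Sharp

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao and Jafar found deterministic channels with causal CSIT (channel state information at the transmitter) whose capacity grows when the terminals share entanglement. We ask how much of such an advantage a deterministic channel can accumulate. Over all deterministic channels with finite alphabets and i.i.d. state, the supremum of the increase is exactly one nat per channel use. For the same class, the supremum of the gain factor lies between 2 and 6.52, while the increase from non-signaling assistance is unbounded. We also show that entanglement recovers none of the 1.53 dB shaping loss of the real Gaussian dirty tape channel, in the limit of high SNR and strong Gaussian interference.

## 1 Introduction

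Shared entanglement leaves the capacity of an ordinary discrete memoryless channel unchanged [1]. Yao and Jafar [2] discovered that this fails once the channel has a state that the transmitter learns causally. Their examples are *graph channels*: the state is a random edge, and the transmitter decides which endpoint the receiver sees. For the pentagon, entanglement raises the capacity from 0.8 bits to at least 0.834 bits.

#### Does the Advantage Accumulate?

Graph channels are *deterministic*, in that the input and the state fix the output. A thousand pentagons in parallel are again a deterministic channel, and one might expect a thousand times the advantage. However, the classical encoder now sees a thousand states at once, so it improves as well. This suggests our question: *can the quantum advantage of a deterministic channel with causal CSIT grow with the size of the channel, and if not, where does it stop?*

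#### Connection to Prior Work

Shannon [3] found the classical capacity with causal CSIT. Pereg [4] gave an entanglement-assisted formula, which involves an auxiliary quantum system of unbounded dimension. The best general computable upper bound we know of is the non-signaling assisted capacity, determined by Yao and Jafar [5]. The largest point-to-point gain factor we know of is $12/\pi^2\approx1.216$, obtained in [2] from noisy versions of graph channels. For multiple access channels with causal CSIT, the gain factor is unbounded [6].

Our approach comes from channel simulation. Li and El Gamal [7] gave a lower bound on $H(Y\mid U)$ for classical $U$ independent of a source $S$. That bound is now called the *functional information*. Hill, Alajaji, Linder and Flamich [8] showed that it is achievable within one nat; see also [9, 10]. We use Frenkel's integral formula [11] to prove that the lower bound survives when $U$ is quantum. We then show that entanglement can close the whole one-nat gap on channels where no classical scheme can. The analytic input for that step is an inequality of Klartag and Regev [12].

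#### Overview of Results

Items 1–3 concern finite deterministic channels with causal CSIT.

1. With $d$ inputs, entanglement adds at most $1-\frac1{2d}$ nats. On a channel whose state is a quantized random orthonormal basis, it adds $1-O((\ln d)^5/d)$ nats.
2. Entanglement multiplies the capacity by less than 6.52, and factors arbitrarily close to 2 occur.
3. Non-signaling assistance can exceed entanglement assistance by $\ln\log_2d-3$ nats. Thus the one-nat limit does not follow from the no-signaling principle.
4. On the real Gaussian dirty tape channel, the gain from entanglement tends to zero as the SNR and the interference-to-signal ratio both grow.

## 2 Problem Formulation

### 2.1 Notation

Information is measured in nats (one nat is about 1.44 bits). We write $[d]=\{1,\dots,d\}$, and $\mathbb I[\cdot]$ for an indicator. The positive and negative parts of a Hermitian matrix $M$ are $M_+,M_-\succeq0$. For positive semidefinite matrices, normalized or not, $D(\sigma\|\rho)=\operatorname{Tr}[\sigma(\ln\sigma-\ln\rho)]$. We set
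$$F(v)=v\ln v-v+1 .$$
Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

### 2.2 Deterministic channels with causal CSIT

A channel with state has finite alphabets $\mathcal X,\mathcal Y,\mathcal S$, a memoryless law $\mathsf N(y\mid x,s)$, and i.i.d. states.

**Definition 1.** The channel is *deterministic* if $Y=f(X,S)$ for some function $f$. We then write $\mathcal Y_s=\{f(x,s):x\in\mathcal X\}$. A conditional distribution $p(y\mid s)$ is *admissible* if each $p(\cdot\mid s)$ is supported on $\mathcal Y_s$.

### 2.3 Coding schemes and capacity

We use the model of [2]. The terminals share a state on systems $AB$, independent of the message $W$ and of the channel states. At time $i$, the transmitter obtains $X_i$ by applying to $A$ an instrument that depends on $(W,S^i,X^{i-1})$. The receiver decodes by a measurement of $B$ that depends on $Y^n$. The vanishing-error capacity is $C^{\rm EA}$. With shared randomness in place of entanglement, it is $C^{\rm C}$.

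We may take $B$ to be finite-dimensional. Indeed, a receiver with a separable Hilbert space can first truncate its system, at an arbitrarily small cost in error probability.

Shannon's theorem [3] identifies $C^{\rm C}$ with the capacity of a channel whose inputs are *strategies*. In the deterministic case these are the maps $\phi$ with $\phi(s)\in\mathcal Y_s$. Let $P_\phi$ be the law of $\phi(S)$. We use two standard consequences:
$$C^{\rm C}\ge I(U;Y)\quad\text{if $U$ is classical and independent of $S$, and $Y\in\mathcal Y_S$ a.s.};\tag{1}$$
$$C^{\rm C}\le\max_\phi D(P_\phi\|q)\quad\text{for every distribution $q$ on }\mathcal Y.\tag{2}$$

An *assemblage* is a family of matrices $\rho_{x|s}\succeq0$ such that $\sum_x\rho_{x|s}=\rho$ is a density matrix that does not depend on $s$.

**Lemma 1.** For every finite channel with state, $C^{\rm EA}=\sup I(B;Y)$. The supremum is over finite-dimensional assemblages, and the state of $YB$ is $\sum_y|y\rangle\langle y|\otimes\sigma_y$ with $\sigma_y=\mathbb E\sum_x\mathsf N(y\mid x,S)\rho_{x|S}$.

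This is Pereg's formula [4] specialized to classical channels. Appendix A gives the short proof for the model above, in which the encoder has quantum memory.

**Remark 1 (Noisy versions).** Keep the output of a deterministic channel with probability $a$, and otherwise replace it by an independent sample from a distribution $q$. In Lemma 1 this changes $\sigma_y$ to $a\sigma_y+(1-a)q(y)\rho$. The same change results from adding states, of probabilities $(1-a)q(y)$, that force the output to be $y$. The two modifications also have the same effect on each $P_\phi$. Hence a noisy version has the same $C^{\rm C}$ and $C^{\rm EA}$ as a deterministic channel with the same inputs. In particular, the upper bounds of Theorems 2 and 3 cover the noisy graph channels of [2].

## 3 Results

### 3.1 The functional information bound holds with quantum side information

Given the law of $S$ and a conditional distribution $p(y\mid s)$, define
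$$g_y(t)=\Pr\big(p(y\mid S)>t\big),\qquad L(p)=-\sum_y\int_0^1g_y(t)\ln g_y(t)\,dt .$$
Note that $\int_0^1g_y=P_Y(y)$. After a change of variable, $L(p)$ is the functional information of [7–9].

**Theorem 1.** Let $S$ be any random variable. Let $\{\rho_{y|s}\}$ be a finite-dimensional assemblage, measurable in $s$, with countably many outcomes and $p(y\mid s)=\operatorname{Tr}\rho_{y|s}$. Suppose $H(Y)<\infty$. Then the state $\sum_y|y\rangle\langle y|\otimes\mathbb E\rho_{y|S}$ satisfies
$$H(Y\mid B)\ge L(p).$$

The proof is in Section 4. For a deterministic channel, apply the theorem to $\rho_{y|s}=\sum_{x:f(x,s)=y}\rho_{x|s}$. Lemma 1 then gives a converse with no auxiliary system.

**Corollary 1.** Every finite deterministic channel satisfies
$$C^{\rm EA}\le\max_{p\ \rm admissible}\big[H(Y)-L(p)\big].$$

### 3.2 The largest additive gain is one nat

**Theorem 2 (One nat).** Every finite deterministic channel with $d$ inputs satisfies
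$$C^{\rm EA}-C^{\rm C}\le1-\frac1{2d}.$$
For every sufficiently large $d$, some finite deterministic channel with $d$ inputs satisfies
$$C^{\rm EA}-C^{\rm C}\ge1-O\!\left(\frac{(\ln d)^5}{d}\right).$$
In particular, the supremum of the gain over all finite deterministic channels is one nat, and it is not attained.

The proof is in Section 5. It follows that any number of deterministic channels used in parallel gain less than one nat in total. Likewise, if the states of a deterministic channel are revealed in blocks of $k$, entanglement adds less than $1/k$ nats per use.

The extremal channels combine the two constructions of [2], graph channels and Kochen–Specker sets. The state is an orthonormal basis, and the transmitter chooses which of its vectors is announced to the receiver. As in Cubitt et al. [13], it makes this choice by measuring half of a maximally entangled state in that basis.

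**Example.** The Kochen–Specker set of [14] has 18 vectors in $\mathbb R^4$ forming 9 bases, with each vector in exactly two bases. Let $S$ be a uniformly random basis and $\mathcal Y_S$ its four vectors. The assemblage $\rho_{y|s}=\frac14|y\rangle\langle y|$, $y\in\mathcal Y_s$, gives $I(B;Y)=\ln4$. This is optimal, since $I(B;Y)\le I(B;Y\mid S)\le H(Y\mid S)\le\ln 4$. Every $P_\phi$ has entries in $\{0,\frac19,\frac29\}$, and by parity at least one entry is $\frac19$. Using (2) with uniform $q$, we get
$$C^{\rm EA}=2\text{ bits},\qquad C^{\rm C}\le\tfrac{17}9\text{ bits}.$$

### 3.3 The gain factor is bounded and can approach two

Theorem 2 says little about the ratio when both capacities are small. The next result covers that regime too.

**Theorem 3 (Gain factor).** Every finite deterministic channel satisfies
$$C^{\rm EA}\le\frac2{1-\ln2}\,C^{\rm C}\le6.52\,C^{\rm C}.$$
For every sufficiently large $d$, some finite deterministic channel with $d$ inputs has $C^{\rm EA}/C^{\rm C}\ge2-O((\ln d)^3/d)$.

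The proof is in Section 6.

### 3.4 Non-signaling assistance has no additive limit

By [5], the non-signaling assisted capacity with causal CSIT is $C^{\rm NS}=\max_{P_{X|S}}I(X;Y\mid S)$. For a deterministic channel, this equals $\mathbb E\ln|\mathcal Y_S|$.

**Theorem 4.** For every $d=2^m$ with $m\ge1$, some finite deterministic channel with $d$ inputs has $C^{\rm NS}-C^{\rm EA}\ge\ln m-3$.

The proof is in Appendix B.

### 3.5 Entanglement does not recover the dirty tape shaping loss

The pentagon channel can be written as $Y=X+S\pmod5$ with a constrained input. Its Gaussian counterpart is the *dirty tape* channel
$$Y_i=X_i+S_i+Z_i,\qquad \frac1n\sum_i\mathbb EX_i^2\le P .$$
Here $S_i\sim\mathcal N(0,Q)$ and $Z_i\sim\mathcal N(0,N)$ are independent i.i.d. real sequences, and the transmitter learns $S_i$ causally. Schemes are as in Section 2.3, with real-valued instrument outcomes and measurable dependence on the classical data.

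Let $\gamma=P/N$. Non-causal CSIT gives capacity $\frac12\ln(1+\gamma)$ [15]. With causal CSIT, strong interference and high SNR, classical schemes lose $\frac12\ln\frac{\pi e}6$ nats, or 1.53 dB [16].

**Theorem 5 (Dirty tape).** Let $\gamma\ge1$, $Q>0$ and $R_0=\frac12\ln\gamma-\frac12\ln\frac{\pi e}6$. Then
$$R_0\le C^{\rm C}\le C^{\rm EA}\le R_0+\frac{3+\frac13\ln\gamma}{\gamma^{1/3}}+2\left(\frac{P+N}Q\right)^{1/4}.$$

The first inequality is the known guarantee of scalar modulo precoding [16]. The last is proved in Appendix C.

## 4 Proof of Theorem 1

Frenkel [11] proved that for positive semidefinite matrices $\sigma$ and $\rho$,
$$D(\sigma\|\rho)=\operatorname{Tr}[\sigma-\rho]+\int_{-\infty}^\infty\frac{\operatorname{Tr}\big((1-t)\sigma+t\rho\big)_-}{|t|(t-1)^2}\,dt .$$
If $\sigma\preceq\rho$, the integrand vanishes for $t>0$. Substituting $u=-t/(1-t)$ for $t<0$ gives
$$D(\sigma\|\rho)=\operatorname{Tr}[\sigma-\rho]+\int_0^1\operatorname{Tr}(u\rho-\sigma)_+\,\frac{du}u .\tag{3}$$

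Fix $y$, and write $g=g_y$ and $\sigma=\sigma_y=\mathbb E\rho_{y|S}\preceq\rho$. Given $u\in(0,1)$, let $\Pi$ project onto the positive eigenspace of $\sigma-u\rho$, and put $\theta=\operatorname{Tr}[\Pi\rho]$. Since $\Pi\preceq I$ and $\rho_{y|s}\preceq\rho$,
$$\operatorname{Tr}[\Pi\rho_{y|s}]\le\min\{p(y\mid s),\theta\}.$$
Averaging over $S$ gives $\operatorname{Tr}[\Pi\sigma]\le\int_0^\theta g$. Therefore
$$\operatorname{Tr}(\sigma-u\rho)_+\le\int_0^\theta(g(t)-u)\,dt\le\int_0^1(g(t)-u)_+\,dt .$$
Add $\operatorname{Tr}[u\rho-\sigma]=\int_0^1(u-g)$ to both sides to obtain
$$\operatorname{Tr}(u\rho-\sigma)_+\le\int_0^1(u-g(t))_+\,dt .$$
Inserting this in (3) yields
$$D(\sigma_y\|\rho)\le\int_0^1\left[g(t)-1+\int_0^1\frac{(u-g(t))_+}u\,du\right]dt=\int_0^1g(t)\ln g(t)\,dt .$$
Finally, $H(Y\mid B)=-\sum_yD(\sigma_y\|\rho)$, because $\sum_y\sigma_y=\rho$. Summing over $y$ proves the theorem. ∎

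## 5 Proof of Theorem 2

### 5.1 Upper bound

The next lemma refines the rejection sampling bound $L(p)+1$ of [8]. Only the last term is new.

**Lemma 2.** For every $p(y\mid s)$ on finite alphabets, there are a classical $U$ independent of $S$ and a function $Y$ of $(U,S)$, with conditional law $p$, such that
$$H(Y\mid U)\le L(p)+1-\tfrac12\,\mathbb E\sum_yp(y\mid S)^2 .$$

*Proof.* Let $U$ be a unit-intensity Poisson process on $\mathcal Y\times[0,1]\times(0,\infty)$. Given $S=s$, call a point $(y,t,\tau)$ *eligible* if $t<p(y\mid s)$. Let $(Y,T,\tau^*)$ be the eligible point with the smallest last coordinate. Eligible points arrive at total rate one, so the conditional density of this point is
$$\mathbb I[t<p(y\mid s)]\,e^{-\tau}.$$
Thus $Y$ has the required conditional law. Moreover, $(Y,T)$ has density $g_y(t)$, the time $\tau^*$ is independent of $(Y,T)$ with mean one, and $\mathbb ET=\frac12\mathbb E\sum_yp(y\mid S)^2$.

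Call a point $(y,t,\tau)$ of $U$ a *record* if $U$ has no point in $\{y\}\times[0,t)\times(0,\tau)$. The selected point is a record, since any point in that rectangle would be eligible and earlier. Define
$$r(y\mid U)=\sum_{\text{records }(y,t,\tau)}g_y(t)\,e^{-(1-t)\tau}.$$
The rectangle is empty with probability $e^{-t\tau}$. By the Mecke formula for Poisson processes,
$$\mathbb E\sum_yr(y\mid U)=\sum_y\int_0^1\!\!\int_0^\infty g_y(t)e^{-\tau}\,d\tau\,dt=1 .$$
Jensen's inequality now gives $\mathbb E\ln\frac{r(Y\mid U)}{P_{Y|U}(Y\mid U)}\le0$. Keeping only the selected point in the sum defining $r$, we get
$$H(Y\mid U)\le\mathbb E\big[-\ln g_Y(T)+(1-T)\tau^*\big]=L(p)+1-\mathbb ET.\qquad∎$$

An admissible $p$ has $\sum_yp(y\mid s)^2\ge1/d$. By (1) and Lemma 2,
$$C^{\rm C}\ge H(Y)-L(p)-1+\frac1{2d}.$$
Maximizing over $p$ and applying Corollary 1 proves the upper bound.

### 5.2 The basis channel and its entanglement-assisted rate

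Let $\lambda$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. Partition the sphere into finitely many Borel cells of positive measure and diameter at most $\delta$. The cells are the output symbols, and $q(y)$ denotes the measure of cell $y$.

Draw a Haar-random orthonormal basis $(e_1,\dots,e_d)$. The state $S$ is the list of the $d$ cells that contain these vectors. On input $x\in[d]$, the output is the $x$th entry of the list. This is a finite deterministic channel with $d$ inputs.

Consider the assemblage
$$\rho_{x|s}=\tfrac1d\,\mathbb E[e_xe_x^\top\mid S=s],\qquad\sum_x\rho_{x|s}=I/d .$$
It gives $\sigma_y=q(y)\omega_y$, where $\omega_y$ is the $\lambda$-average of $ee^\top$ over cell $y$. Each $\omega_y$ is within $2\delta$ of a pure state in trace norm. By Lemma 1,
$$C^{\rm EA}\ge\ln d-\sum_yq(y)H(\omega_y),\tag{4}$$
and the right side tends to $\ln d$ as $\delta\to0$.

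### 5.3 A random basis often misses a small set

A classical encoder wants to steer the output into a small set fixed in advance. We show that a basis offers it hardly more opportunities than $d$ independent vectors would.

We use the following result of Klartag and Regev [12, Thm. 5.2]. There are absolute constants $c,C>0$ with the following property. Let $(e,e')$ be a uniformly random orthonormal pair in $\mathbb R^n$. Let $f_1,f_2\ge0$ be bounded measurable functions on the sphere with mean one, and put $\ell=\ln(2\|f_1\|_\infty)\ln(2\|f_2\|_\infty)$. If $\ell\le cn$, then $|\mathbb Ef_1(e)f_2(e')-1|\le C\ell/n$.

Take both functions to be the normalized indicator of a Borel set $T$ of measure $\mu>0$. With $K_0=\max\{C,1/c,10\}$, we obtain for all $n\ge2$
$$\Pr(e\in T,\ e'\in T)\ge\mu^2-\frac{K_0}n\,\mu^2\ln^2\frac2\mu .\tag{5}$$
When $\ell>cn$, the right side is negative and (5) is trivial.

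**Lemma 3.** Let $\varepsilon_n=2K_0\sum_{k=2}^n\frac{\ln^2(8k)}k$. For every Borel subset $T$ of the unit sphere of $\mathbb R^n$, with measure $\mu$, a Haar-random orthonormal basis satisfies
$$\Pr(e_1,\dots,e_n\notin T)\ge(1-\mu)^n-\varepsilon_n\mu .$$

*Proof.* We use induction on $n$. The cases $n=1$ and $\mu=0$ are immediate.

Given $e_1$, the other vectors form a Haar-random basis of $e_1^\perp$. Let $M=\Pr(e_2\in T\mid e_1)$, which is the measure of $T$ within the sphere of $e_1^\perp$. Then $\mathbb EM=\mu$, and the induction hypothesis gives
$$\Pr(e_1,\dots,e_n\notin T)\ge\mathbb E\big[\mathbb I[e_1\notin T](1-M)^{n-1}\big]-\varepsilon_{n-1}\mu .$$
By convexity,
$$(1-M)^{n-1}\ge(1-\mu)^{n-1}-(n-1)(1-\mu)^{n-2}(M-\mu).$$
Also,
$$\mathbb E\big[\mathbb I[e_1\notin T](M-\mu)\big]=\mu^2-\Pr(e_1\in T,\ e_2\in T).$$
Combining these facts with (5),
$$\Pr(e_1,\dots,e_n\notin T)\ge(1-\mu)^n-\varepsilon_{n-1}\mu-K_0\mu\left[\mu(1-\mu)^{n-2}\ln^2\frac2\mu\right].$$

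It remains to bound the bracket by $2\ln^2(8n)/n$. For $\mu\le\frac1{4n}$, use that $\mu\ln^2(2/\mu)$ is increasing on $(0,2e^{-2}]$. For $\mu>\frac1{4n}$, use $\ln(2/\mu)\le\ln(8n)$ and $\mu(1-\mu)^{n-2}\le\frac1{n-1}\le\frac2n$. ∎

### 5.4 Classical capacity

We need a standard majorization fact.

**Lemma 4.** Let a probability measure $\nu$ have a bounded density $v$ with respect to a probability measure $\lambda$. Let $\psi$ be a bounded probability density on $[0,1]$ such that $\nu(T)\le\int_0^{\lambda(T)}\psi$ for every measurable $T$. Then for every continuous convex $\Phi$ on $[0,\infty)$,
$$\int\Phi(v)\,d\lambda\le\int_0^1\Phi(\psi(u))\,du .$$

*Proof.* Taking $T=\{v>b\}$ proves the claim for $\Phi(v)=(v-b)_+$. Affine functions give equality. On a compact interval, $\Phi$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(v-b)_+$. ∎

Write $\varepsilon=\varepsilon_d=O((\ln d)^3)$, and take $d\ge3$ large enough that $1\le\varepsilon\le d$. Let $u_0\in(0,1)$ be the unique solution of $(1-u)^d=\varepsilon u$, and put $z_0=\varepsilon u_0$. Evaluating both sides at $u=(\ln d)/d$ shows that $u_0\le(\ln d)/d$. Hence $z_0=O((\ln d)^4/d)$. Define the probability density
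$$\psi(u)=\big(d(1-u)^{d-1}+\varepsilon\big)\,\mathbb I[u\le u_0].$$

Fix a strategy $\phi$, implemented by inputs $x(s)$. Let $\nu$ be the law of the vector $e_{x(S)}$. This vector can lie in $T$ only if some basis vector does. Thus $\nu\le d\lambda$, and Lemma 3 gives
$$\nu(T)\le\min\big\{1,\ 1-(1-\lambda(T))^d+\varepsilon\lambda(T)\big\}=\int_0^{\lambda(T)}\psi .$$
The ratio $P_\phi(y)/q(y)$ is the average of $d\nu/d\lambda$ over cell $y$. By Jensen's inequality and Lemma 4,
$$\sum_yq(y)\,\Phi\!\left(\frac{P_\phi(y)}{q(y)}\right)\le\int_0^1\Phi(\psi)\tag{6}$$
for every continuous convex $\Phi$. The right side depends on neither $\phi$ nor $\delta$.

By (2) and (6), $C^{\rm C}\le\int\psi\ln\psi$. The function $v\mapsto v\ln(v/d)$ has derivative less than 2 on $(0,2d]$. Using this, and then substituting $z=(1-u)^d$, we get
$$\begin{aligned}
C^{\rm C}-\ln d&\le2\varepsilon u_0+\int_0^{u_0}d(1-u)^{d-1}\ln\big[(1-u)^{d-1}\big]\,du\\
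&=2z_0+\Big(1-\frac1d\Big)\int_{z_0}^1\ln z\,dz\\
&\le-1+\frac1d+3z_0+z_0\ln\frac1{z_0}\\
&=-1+O\!\left(\frac{(\ln d)^5}d\right).
\end{aligned}$$
Choose $\delta$ so that (4) gives $C^{\rm EA}\ge\ln d-1/d$. This completes the proof of Theorem 2. ∎

## 6 Proof of Theorem 3

### 6.1 Upper bound

Here we need a classical scheme whose loss is proportional to the rate. Each output independently requests to be sent, and the encoder resolves the requests. The next lemma is in the spirit of fair contention resolution [17] and Border's theorem [18].

**Lemma 5.** Let $(p_y)$ be a distribution on a finite set, and let $\xi_y\sim\mathrm{Bernoulli}(p_y)$ be independent. There is a random variable $Y$, jointly distributed with $\xi=(\xi_y)$, such that for every $y$,
$$\Pr(Y=y\mid\xi_y)=\frac{p_y+\xi_y}2\quad\text{a.s.}$$

*Proof.* Define a distribution on pairs by $\pi(y,1)=p_y(1+p_y)/2$ and $\pi(y,0)=p_y(1-p_y)/2$. We need to couple $\xi$ with a pair $(Y,\beta)\sim\pi$ so that $\xi_Y=\beta$. By the weighted form of Hall's theorem, it suffices to show that every set $\Gamma$ of pairs satisfies
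$$\eta(\Gamma):=\Pr\big(\xi_y=b\text{ for some }(y,b)\in\Gamma\big)\ge\pi(\Gamma).$$
If $\Gamma$ contains both $(y,0)$ and $(y,1)$, then $\eta(\Gamma)=1$. So assume that each $y$ appears at most once.

First let $\Gamma=\mathcal A\times\{1\}$. Put $\alpha=\sum_{\mathcal A}p_y\le1$ and $\alpha_2=\sum_{\mathcal A}p_y^2$. Bonferroni's inequality gives
$$\eta(\Gamma)\ge\alpha-\frac{\alpha^2-\alpha_2}2\ge\frac{\alpha+\alpha_2}2=\pi(\Gamma).$$

Now add the pairs $(y,0)$ one at a time. If $y$ does not appear in $\Gamma$, then $\pi(\Gamma)\le1-p_y$. By independence and induction,
$$\begin{aligned}
\eta(\Gamma\cup\{(y,0)\})&\ge1-p_y+p_y\pi(\Gamma)\\
&=\pi(\Gamma)+(1-p_y)(1-\pi(\Gamma))\ \ge\ \pi(\Gamma)+\pi(y,0).\qquad∎
\end{aligned}$$

We also need the following inequality, with $\kappa=(1-\ln2)/2$:
$$F\!\left(\frac{1+v}2\right)\ge\kappa F(v)\qquad(v\ge0).\tag{7}$$
The difference of the two sides vanishes at $0$, and vanishes together with its derivative at $1$. Its second derivative is $\frac1{2(1+v)}-\frac\kappa v$. This is negative below $v_0=\frac{2\kappa}{1-2\kappa}<1$ and positive above. Convexity proves (7) on $[v_0,\infty)$, and concavity then proves it on $[0,v_0]$.

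Fix an admissible $p$, and discard the outputs with $P_Y(y)=0$. Let $U=(T_y)$ have independent coordinates, uniform on $[0,1]$. Given $S=s$, put $\xi_y=\mathbb I[T_y<p(y\mid s)]$. Draw $Y$ from its conditional law given $\xi$ in Lemma 5, applied to $p(\cdot\mid s)$. Then $Y$ has conditional law $p$ given $S$. Averaging over $S$ gives
$$\Pr(Y=y\mid T_y)=\frac{P_Y(y)+g_y(T_y)}2 .$$
By (1), Jensen's inequality conditional on $T_y$, and (7),
$$\begin{aligned}
C^{\rm C}\ge I(U;Y)&=\sum_yP_Y(y)\,\mathbb EF\!\left(\frac{\Pr(Y=y\mid U)}{P_Y(y)}\right)\\
&\ge\kappa\sum_yP_Y(y)\int_0^1F\!\left(\frac{g_y(t)}{P_Y(y)}\right)dt=\kappa\,\big[H(Y)-L(p)\big].
\end{aligned}$$
Corollary 1 now gives $C^{\rm EA}\le C^{\rm C}/\kappa$.

### 6.2 A factor approaching two

As in [2], we pass to a very noisy limit. Take the noisy version of the basis channel with parameter $a$ and noise distribution $q$. By Remark 1, a deterministic channel with $d$ inputs has the same two capacities.

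The assemblage of Section 5.2 achieves $\sum_yq(y)D\big(a\omega_y+(1-a)\frac Id\,\big\|\,\frac Id\big)$. As $\delta\to0$, this tends to
$$\frac1dF\big(1+a(d-1)\big)+\frac{d-1}dF(1-a)=\frac{a^2}2(d-1)+O_d(a^3).$$

For the classical capacity, use (2) and (6) with $\Phi(v)=F(1-a+av)$. Uniformly in $\delta$,
$$C^{\rm C}\le\frac{a^2}2\left(\int_0^1\psi^2-1\right)+O_d(a^3).$$
Since $\varepsilon u_0\le1$,
$$\int_0^1\psi^2-1\le\frac{d^2}{2d-1}-1+3\varepsilon\le\frac{d-1}2+3\varepsilon .$$

Choose first $a$ and then $\delta$ small enough. Then $C^{\rm EA}>0$, so $C^{\rm C}>0$ by Section 6.1, and
$$\frac{C^{\rm EA}}{C^{\rm C}}\ge\frac2{1+6\varepsilon/(d-1)}-\frac1d=2-O\!\left(\frac{(\ln d)^3}d\right).\qquad∎$$

## 7 Conclusion

On finite deterministic channels with causal CSIT, the advantage from entanglement does not grow without limit. Its supremum is one nat, approached when the state is a quantized random orthonormal basis. The underlying entropy bound also shows that the dirty tape shaping loss persists under entanglement assistance.

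We have not determined the largest gain factor for deterministic channels, only that it lies in $[2,6.52]$. Theorem 5 also leaves open whether entanglement gives a positive gain on dirty tape at a fixed SNR.

## Appendix A. Proof of Lemma 1

*Converse.* The system $B$ is independent of $W$. Put $G_i=(W,Y^{i-1},B)$. For a code with $M$ messages and error probability $P_e$, Fano's inequality, data processing and the chain rule give
$$(1-P_e)\ln M-\ln2\le I(W;Y^n\mid B)\le\sum_{i=1}^nI(G_i;Y_i).\tag{8}$$
Just before time $i$, the joint state of $G_i$ and the transmitter's registers is independent of $S_i$. The $i$th instrument acts only on those registers, which hold a separate copy of $W$. So the unnormalized states of $G_i$ for outcome $X_i=x$, given $S_i=s$, form an assemblage. Later instruments leave the state of $G_iY_i$ unchanged. Each term in (8) is therefore at most the supremum in the lemma.

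*Achievability.* Restrict to the support of $\rho$. For each $s$, the matrices $\Lambda_{x|s}=(\rho^{-1/2}\rho_{x|s}\rho^{-1/2})^\top$ form a POVM. By measuring its $i$th register with the POVM for $S_i$, the transmitter causally implements the memoryless quantum channel
$$\mathcal M(\omega)=\sum_{x,y}\mathbb E\big[\mathsf N(y\mid x,S)\operatorname{Tr}[\Lambda_{x|S}\,\omega]\big]\,|y\rangle\langle y| .$$
By [19], for any pure input state on $AB$, the mutual information between $B$ and the output of $\mathcal M$ is achievable with entanglement assistance. The input $\sum_j|j\rangle\otimes\rho^{1/2}|j\rangle$ produces exactly the state in the lemma. ∎

## Appendix B. Proof of Theorem 4

We mix many scales, as in the tightness example of [7]. Let $J$ be uniform on $[m]$. Let the state be a uniformly random subset $\mathcal Y_S\subseteq[d]$ of size $2^J$, from which the input selects the output. Then $C^{\rm NS}=\mathbb E\ln2^J$.

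Let $\lambda$ be uniform on $[d]$. By the union bound, every strategy satisfies
$$P_\phi(T)\le\mathbb E\min\{1,2^J\lambda(T)\}=\int_0^{\lambda(T)}\psi,\qquad\psi(u)=\frac1m\sum_{j=1}^m2^j\,\mathbb I[u<2^{-j}].$$
Summing the geometric series gives $\psi(u)\le2/(mu)$. By (2) and Lemma 4,
$$C^{\rm C}\le\int_0^1\psi\ln\psi\le\ln\frac2m+\int_0^1\psi(u)\ln\frac1u\,du=\ln\frac2m+C^{\rm NS}+1 .$$
Theorem 2 then gives $C^{\rm EA}\le C^{\rm NS}-\ln m+2+\ln2$. ∎

## Appendix C. Proof of Theorem 5

As in the classical converse [16], we reduce the problem to entropy-coded quantization. Theorem 1 takes the place of the Gish–Pierce bound [20].

Inequality (8) still holds. Fix a time $i$, drop its index, and write $P_i=\mathbb EX^2$. We introduce two variables for the analysis only.

* We can realize $S$ as uniform on $[-R,R]$ given $R$, where $R$ is the length of an $\mathcal N(0,QI_3)$ vector whose first coordinate is $S$. We have $\mathbb E[1/R]\le Q^{-1/2}$.
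* Let $\delta=\sqrt N\gamma^{1/3}$, and let $\Theta$ be uniform on $[0,\delta)$ and independent of everything else.

Put $\Omega=(R,\Theta)$ and $V=X+S$. Let $K$ and $K'$ be the indices of the points of $\Theta+\delta\mathbb Z$ nearest to $V$ and to $Y$, respectively. Both have finite variance and hence finite entropy.

The system $G$ is independent of $(S,\Omega)$. Given $(V,\Omega)$, the output $Y$ is independent of $(G,K)$. Therefore
$$\begin{aligned}
I(G;Y)\le I(G;Y\mid\Omega)&=I(G,K;Y\mid\Omega)-I(K;Y\mid G,\Omega)\\
&\le I(V;Y\mid\Omega)-H(K\mid G,\Omega)+H(K\mid Y,\Omega).
\end{aligned}\tag{9}$$

*First term.* For $b>0$, bound the differential entropy of $Y$ given $\Omega$ by its cross-entropy with the density
$$\frac{e^{-\operatorname{dist}(y,[-R,R])/b}}{2R+2b}.$$
Since $\operatorname{dist}(Y,[-R,R])\le|X+Z|$,
$$I(V;Y\mid\Omega)\le\mathbb E\ln(2R)+\frac b{\sqrt Q}+\frac{\sqrt{P_i+N}}b-\frac12\ln(2\pi eN).\tag{10}$$

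*Second term.* Condition on $(W,Y^{i-1},\Omega)$. Then $S$ is uniform on $[-R,R]$, and the unnormalized states of $B$ for $K=k$, given $S=s$, form an assemblage. Let $p(k\mid s)$ be their traces, and put $\Delta=P+\delta^2/12$.

A set $\mathcal A\subseteq\mathbb R$ of Lebesgue measure $\alpha$ has $\int_{\mathcal A}(s-c)^2ds\ge\alpha^3/12$ for every $c$. Also, $\ln\alpha\le\frac12\ln(12\Delta)+\frac{\alpha^2}{24\Delta}-\frac12$. Hence
$$-\frac\alpha{2R}\ln\frac\alpha{2R}\ge\int_{\mathcal A}\left[\ln(2R)-\frac12\ln(12\Delta)+\frac12-\frac{(s-c)^2}{2\Delta}\right]\frac{ds}{2R}.$$
Apply this with $\mathcal A=\{s\in[-R,R]:p(k\mid s)>t\}$ and $c=\Theta+\delta k$. Integrate over $t\in[0,1]$ and sum over $k$. The left side becomes $L(p)$, and the right side becomes a conditional expectation over $(S,K)$.

Now apply Theorem 1 and remove the conditioning. The error $\Theta+\delta K-V$ is uniform on $[-\delta/2,\delta/2]$ and independent of $(X,S)$. So $\mathbb E(S-\Theta-\delta K)^2=P_i+\delta^2/12$, and we obtain
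$$H(K\mid G,\Omega)\ge\mathbb E\ln(2R)-\frac12\ln(12\Delta)+\frac{P-P_i}{2\Delta}.\tag{11}$$

*Third term.* Because $\Theta$ is uniform, $\mathbb E|K-K'|=\mathbb E|Z|/\delta\le a$, where $a=\gamma^{-1/3}\le1$. Compare the law of $K-K'$ with the distribution on $\mathbb Z$ proportional to $(a/2)^{|k|}$. This gives
$$H(K\mid Y,\Omega)\le H(K-K')\le\ln\frac{2+a}{2-a}+a\ln\frac2a\le a\left(2+\ln\frac2a\right).\tag{12}$$

Insert (10)–(12) in (9) and average over $i$. Use $\frac1n\sum_iP_i\le P$ and the concavity of the square root, and choose $b=(Q(P+N))^{1/4}$. By (8),
$$C^{\rm EA}\le\frac12\ln\frac{12\Delta}{2\pi eN}+a\left(2+\ln\frac2a\right)+2\left(\frac{P+N}Q\right)^{1/4}.$$
Since $\Delta=P(1+a/12)$, the first term is at most $R_0+a/24$. The theorem follows from $2+\ln2+\frac1{24}<3$. ∎
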